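\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[Generalization bounds for arbitrary training sets]
{Architecture independent generalization bounds for deep ReLU networks with arbitrary training sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct zero loss minimizers for deep ReLU networks on arbitrary training sets, such that the product of the operator norms of all weights is at most $1+\eps$ times the Lipschitz constant of the data. For $n$ samples in $\R^{M_0}\times\R^Q$, it suffices to have width $\max\{M_0,Q\}+O(\eps^{-2}\log n)$ and depth polynomial in $n/\eps$, regardless of the rank, conditioning or separation of the data. The architecture independent generalization bound of Bapu, Chen, Chien, Mu\~noz Ewald and Moore, proved for at most $M_0$ linearly independent samples, thereby extends to every training set, and to every metric in which such a bound can hold, up to a factor $(1+\eps)^2$. For networks that are no wider than their input, the sample size may be exponential in $M_0$, and this order of growth is optimal.
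\end{abstract}
\maketitle

\section{Introduction and main results}

Throughout, a network with $L$ hidden layers of widths $M_1,\dots,M_L$ is the map $f_\theta:\R^{M_0}\to\R^Q$, $x^{(0)}\mapsto x^{(L+1)}$, given by
\[
x^{(\ell)}=\sigma(W_\ell x^{(\ell-1)}+b_\ell)\quad(1\le\ell\le L),
\qquad x^{(L+1)}=W_{L+1}x^{(L)}+b_{L+1}.
\]
Here $\sigma$ is the componentwise ReLU, and $\theta\in\R^K$ lists the weights and biases. Vectors carry the Euclidean norm $|\cdot|$, and matrices the operator norm $\|\cdot\|$.

Let $\cS^{train}=\{(x_i,y_i)\}_{i=1}^n$ be a training set with $n\ge2$ distinct inputs, and let $\cS^{test}$ be any finite test set. No probability distribution is involved. A parameter vector has \emph{zero loss} if $f_\theta(x_i)=y_i$ for all $i$. Its test error is
\[
\cE_\theta^{test}=\frac1{|\cS^{test}|}\sum_{(\tilde x,\tilde y)\in\cS^{test}}|f_\theta(\tilde x)-\tilde y|^2 .
\]
For a matrix $A$ with $M_0$ columns, the Chamfer pseudodistance from the test set to the training set, in the metric defined by $A$, is given by
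\[
d_C^2(A)=\frac1{|\cS^{test}|}\sum_{(\tilde x,\tilde y)\in\cS^{test}}\ \min_{1\le i\le n}\big(|A(\tilde x-x_i)|+|\tilde y-y_i|\big)^2 .
\]

Write $f_\theta(x)=g_\theta(W_1x+b_1)$. Bapu, Chen, Chien, Mu\~noz Ewald and Moore \cite[Theorem 1.3]{BCCEM} showed that zero loss implies
\begin{equation}\label{eq-old}
\cE_\theta^{test}\le C_\theta^2\,d_C^2(W_1),\qquad C_\theta=\max\{1,\Lip(g_\theta)\}.
\end{equation}
In general, $C_\theta$ can grow exponentially with the depth. Their main result \cite[Theorem 1.4]{BCCEM} removes this dependence for architectures with $M_0\ge M_1\ge\dots\ge M_L\ge Q$, provided that the inputs are linearly independent, so that $n\le M_0$. It exhibits a zero loss minimizer whose first layer solves the linear regression problem and whose other weights have norm one, which gives $C_\theta=1$.

We remove the assumptions on the training set, and determine which first layers can occur. There is one evident constraint.

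\begin{definition}
A matrix $A$ is \emph{admissible} if $|y_i-y_j|\le|A(x_i-x_j)|$ for all $i,j$.
\end{definition}

For every zero loss network, $A=C_\theta W_1$ is admissible, and the right side of \eqref{eq-old} is at least $d_C^2(A)$. Thus \eqref{eq-old} never yields a better bound than $d_C^2(A)$ for some admissible $A$. The regression matrix of \cite{BCCEM} is admissible. So is $\Lambda\cdot\mathrm{Id}$, for every training set, where
\[
\Lambda=\max_{i\ne j}\frac{|y_i-y_j|}{|x_i-x_j|}
\]
is the Lipschitz constant of the data.

\subsection{Interpolation with optimal weight norms}

Our main tool is a version of Kirszbraun's extension theorem \cite{Kir} for narrow networks of polynomial size.

\begin{theorem}\label{thm-int}
There is an absolute constant $C$ with the following property. Let $n\ge2$ and $0<\eps\le1$. Let $u_1,\dots,u_n\in\R^k$ and $y_1,\dots,y_n\in\R^Q$ satisfy $|y_i-y_j|\le|u_i-u_j|$ for all $i,j$. Then there is a network with
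\[
M_\ell\le\max\{k,Q\}+C\eps^{-2}\log n\quad(1\le \ell\le L),\qquad L\le(n/\eps)^C,
\]
such that $f_\theta(u_i)=y_i$ for all $i$, and
\[
\prod_{\ell=1}^{L+1}\|W_\ell\|\le1+\eps .
\]
\end{theorem}

\subsubsection{Remarks}
The size of the network does not depend on the positions of the points. In particular, it does not depend on the \emph{aspect ratio} $\max|u_i-u_j|/\min_{i\neq j}|u_i-u_j|$, not even logarithmically. Achieving this is the main difficulty.

The proof moves the inputs to the labels along a path on which all distances decrease. The path is a variant of the leapfrog motion of Alexander \cite{Ale}, see also \cite{BeCo}. We first show that polynomially many layers can follow a contracting velocity field that is confined to a bounded range of length scales. Cutting the leapfrog velocity into such ranges destroys contractivity near the cuts. We restore it with $O(\eps^{-2}\log n)$ auxiliary neurons. They store a random sign sketch in the manner of \cite{AMS}, and they are shared by all cuts, as widely separated scales share coordinates in Assouad's embedding \cite{Ass}.

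No gradient descent is used. The exponent $C$ is large, and we have not tried to optimize it.

\subsection{Uniform generalization bounds for arbitrary training sets}

The following is our main result.

\begin{theorem}\label{thm-main}
There are absolute constants $C,c>0$ with the following property. Let $\cS^{train}$ be any training set of size $n$, let $A$ be admissible, and let $0<\eps\le1$. Consider any architecture of depth $L\ge(n/\eps)^C$ for which one of the following holds:
\begin{enumerate}
\item[(a)] $M_\ell\ge\max\{\rank A,Q\}+C\eps^{-2}\log n$ for $1\le\ell\le L$;
\item[(b)] $M_1=\dots=M_L=M_0$ and $n\le\exp\big(c\,\eps^3(M_0-Q)\big)$.
\end{enumerate}
Then there is a zero loss minimizer $\theta_*$ with
\begin{equation}\label{eq-norms}
|W_1^*\xi|\le(1+\eps)|A\xi|\ \ (\xi\in\R^{M_0}),\qquad \|W_\ell^*\|\le1\ \ (2\le\ell\le L+1).
\end{equation}
Hence $C_{\theta_*}=1$, and for every test set,
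\begin{equation}\label{eq-main}
\cE^{test}_{\theta_*}\le d_C^2(W_1^*)\le(1+\eps)^2\,d_C^2(A).
\end{equation}
In each of the two cases, the function $f_{\theta_*}$ is the same for all architectures in question.
\end{theorem}

\subsubsection{Remarks}
Every bound that \eqref{eq-old} gives for any zero loss network, however large, is therefore attained up to $(1+\eps)^2$ in one architecture of polynomial size. This architecture is determined by $n$, $M_0$, $Q$ and $\eps$ before the data are seen.

The architectures in (b) belong to the class considered in \cite{BCCEM}. For them, the condition $n\le M_0$ is replaced by one that is exponential in $M_0-Q$, and the rank condition disappears.

Suppose that the training and test labels are values of one $\Lambda_0$-Lipschitz function. Taking $A=\Lambda_0\cdot\mathrm{Id}$ bounds the test error by $4(1+\eps)^2\Lambda_0^2$ times the mean squared distance from a test input to the nearest training input. This tends to zero as the training inputs fill out the data domain, a limit that the condition $n\le M_0$ excludes.

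\subsection{Necessity of the assumptions}

For linearly independent inputs and the regression matrix, \cite{BCCEM} needs neither depth nor a factor $1+\eps$, and Theorem \ref{thm-main} does not recover that special case exactly. For general data, both are unavoidable.

\begin{proposition}\label{prop-lower}
Let $0<\eps\le1$. In the following statements, all training sets are such that $A=\mathrm{Id}$ is admissible.
\begin{enumerate}
\item[(i)] There is a training set with $n=4$ for which zero loss and \eqref{eq-norms} force $L\ge1/(3\eps)$, for any widths.
\item[(ii)] If an architecture attains zero loss on all such training sets of size $n$, then $K\ge nQ$.
\item[(iii)] There is a training set with $n=M_0+1$ for which zero loss and \eqref{eq-norms} force $M_1\ge M_0/(1+\eps)^2$. If the labels affinely span $\R^Q$, then zero loss forces $M_L\ge Q$.
\item[(iv)] For every $\kappa\ge1$, there is a training set with $Q=1$ and $n\le1+(1+2\kappa)^{M_0}$ on which every zero loss network with all $M_\ell\le M_0$ has $\Lip(f_\theta)\ge\kappa$.
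\end{enumerate}
\end{proposition}

\subsubsection{Remarks}
By (i) and (ii), the depth in Theorem \ref{thm-main} has to grow at least polynomially in $1/\eps$ and in $n$. By (iii), the leading term of the width in (a) is optimal up to $(1+\eps)^2$. By (iv), the sample size in (b) cannot grow faster than exponentially in $M_0$. We do not know whether the term $\eps^{-2}\log n$ is needed at polynomial depth.

These lower bounds adapt known arguments. Part (i) quantifies an obstruction from \cite{ALG}, part (iii) follows \cite{KMY}, and part (iv) uses the maximum principle for narrow networks \cite{BDS}.

\section{Comparison with earlier bounds}

\subsection{Zero loss by linear regression}
The freedom to choose $A$ matters even when $n\le M_0$. For $0<\delta<1$, take the inputs $(-1,0,1)$, $(0,\delta,1)$, $(1,0,1)$ with labels $1,0,1$, and the single test input $(0,-\sqrt\delta,1)$ with label $0$. The minimizer of \cite{BCCEM} computes $x\mapsto\sigma(\ip{(0,-1/\delta,1)}{x})$, so its test error exceeds $1/\delta$. The identity matrix is admissible, and Theorem \ref{thm-main} gives a test error of at most $4(1+\eps)^2\delta$.

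\subsection{Lipschitz interpolation and robust memorization}
For scalar labels, max-min formulas give piecewise linear interpolants with optimal Lipschitz constant \cite{NGBU}, see also \cite{HGK}. They do not give the corresponding bound on the product of the operator norms, and applying them to each output separately can lose a factor $\sqrt Q$. Results on robust memorization \cite{EYS,KMY} treat discrete labels at a single separation scale, without an optimal bound on this product.

\subsection{Networks with constrained operator norms}
The closest earlier results are due to Goujon \cite{Gou} and to Murari, Furuya and Sch\"onlieb \cite{MFS2}. They prove that ReLU networks with weights of norm at most one are dense in the vector-valued $1$-Lipschitz maps. Both proofs interpolate finite data in a space of higher dimension, as ours does. The fact that the norm constraint costs nothing in the limit of infinite size is theirs. For scalar outputs and residual networks of fixed width, see \cite{MFS1}. The depth needed for particular functions, such as the absolute value, is studied in \cite{Dep}.

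The quantitative construction in \cite{MFS2} carries an auxiliary state of dimension $n+1$, and has additive error $O(L^{-1/2})$ after $L$ iterations. To remove such an error by a correction of small Lipschitz constant, one makes it small compared with the least distance between inputs. The resulting size bound involves the aspect ratio, which is already exponential in $n$ for the inputs $2^{-1},\dots,2^{-n}$. We are not aware of an earlier size bound, at any width, that is polynomial in $n/\eps$ and uniform in the data.

\subsection{Probabilistic bounds}
The product of the operator norms also enters margin bounds such as \cite{BFT}. Those assume identically distributed samples, and contain further factors that depend on the architecture. The bound \eqref{eq-main} is deterministic. Like that of \cite{BCCEM}, it concerns a constructed minimizer, and says nothing about the one selected by a training algorithm.

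\appendix

\section{Proof of Theorem \ref{thm-int}}

We use two standard facts, in which $c>0$ is an absolute constant and $0<\eps\le1$.
\begin{itemize}
\item \emph{Random projections} \cite[Lemma 5.3.2]{Ver}. If $\Pi$ projects orthogonally onto a uniformly random $m$-dimensional subspace of $\R^k$, then for fixed $\xi$, we have $e^{-\eps}|\xi|\le\sqrt{k/m}\,|\Pi\xi|\le e^\eps|\xi|$ with probability at least $1-2e^{-c\eps^2m}$.
\item \emph{Bernstein's inequality} \cite[Sections 2.7 and 2.8]{Ver}. The average of $m$ independent copies of a variable with subexponential norm at most $b$ is within $\eps b$ of its mean with probability at least $1-2e^{-c\eps^2m}$. For a uniformly random sign vector $\omega$, the variable $\ip\omega\xi\ip\omega{\xi'}$ has subexponential norm $O(|\xi||\xi'|)$.
\end{itemize}

\subsection{Elementary moves}

A \emph{configuration}, or a \emph{field}, is an $n$-tuple $p=(p_i)$ of vectors. For these we write $p_{ij}=p_i-p_j$. If the $p_i$ are distinct, let $\Lip_p(v)=\max_{i\ne j}|v_{ij}|/|p_{ij}|$. The field $v\one_J$ equals $v$ on the index set $J$, and zero elsewhere.

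A \emph{move} $p\to q$ of width $w$, depth $L$ and \emph{cost} $\lambda\ge0$ is a network that sends each $p_i$ to $q_i$, has at most $L$ hidden layers of width at most $w$, and satisfies $\prod\|W_\ell\|\le e^\lambda$. We use the following rules without comment.
\begin{itemize}
\item Affine contractions are moves of depth and cost zero. Under composition, depths and costs add.
\item Dilating $p$ and $q$ by the same factor only changes the biases. By homogeneity of $\sigma$, the product of the norms can be distributed freely among the layers.
\item A neuron with a large bias acts linearly on a given finite set. Hence a move $p\to q$ gives a move $(p,r)\to(q,r)$ of the same depth and cost, with the width increased by the dimension of $r$. For this, normalize all weights to have norm at most $e^{\lambda/(L+1)}$, and take direct sums with the identity.
\end{itemize}

\begin{lemma}\label{lm-small}
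Let $p$ be a configuration of distinct points in $\R^w$, and let $v$ be a field in $\R^{w'}$ with $\Lip_p(v)\le\lambda$, where $\lambda>0$.
\begin{enumerate}
\item[(a)] If $w'=w$ and $\lambda\le n^{-3}$, there is a move $p\to p+v$ of width $w+2$, depth $n$ and cost $2n^4\lambda$.
\item[(b)] There is a move $p\to(p,v)$ of width $2w+w'+2$, depth $n$ and cost $32n^8\lambda^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $g$ be a standard Gaussian vector in the span of the $p_{ij}$. For each pair, $|\ip g{p_{ij}}|<n^{-2}|p_{ij}|$ has probability at most $n^{-2}$. The event $|g|>n$ has probability less than $1/2$. Hence there is $\omega$ with $|\omega|\le1$ and $|\ip\omega{p_{ij}}|\ge n^{-3}|p_{ij}|$ for all pairs. Order the indices so that $t_i=\ip\omega{p_i}$ increases. With $\gamma=n^3\lambda\le1$, we have $|v_{i+1}-v_i|\le\gamma(t_{i+1}-t_i)$.

Put $q^a_i=p_i+v_{\min\{i,a\}}$. Then $q^1$ is a translate of $p$, and $q^n=p+v$. The numbers $\ip\omega{q_i^a}$ are nondecreasing in $i$, and their increment from $i=a$ to $i=a+1$ is $r=t_{a+1}-t_a$. With $b=\ip\omega{q^a_a}$ and $\zeta=(v_{a+1}-v_a)/r$, the map
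\[
z\mapsto z+\zeta\big(\sigma(\ip\omega z-b)-\sigma(\ip\omega z-b-r)\big)
\]
therefore sends $q^a$ to $q^{a+1}$. On these points it is computed by one hidden layer, with weights $(\mathrm{Id},\sqrt\gamma\,\omega,\sqrt\gamma\,\omega)^T$ and $(\mathrm{Id},\zeta/\sqrt\gamma,-\zeta/\sqrt\gamma)$. Since $|\zeta|\le\gamma$, both have norm at most $\sqrt{1+2\gamma}$. Each of the $n-1$ steps thus costs $2\gamma$.

(b) By (a), there is a move $(p,0)\to(p,v/(n^4\lambda))$ of cost $2$. Since $e^2<8$, projecting and dilating gives a move $8n^4\lambda p\to v$ of cost zero. We precede it by the linear map $p\mapsto(p,8n^4\lambda p)$, whose norm is $(1+64n^8\lambda^2)^{1/2}$.
\end{proof}

The next lemma uses the classical fact that many projections at small angles approximate a rotation.

\begin{lemma}\label{lm-shift}
Let $p$ be a configuration in $\R^w$, let $J$ be an index set, and let $d\in\R^w$. Suppose that $\ip d{p_j-p_i}\ge|d|^2$ for all $i\in J$ and $j\notin J$. Then for every integer $T\ge2$, there is a move $p\to p+d\one_J$ of width $w+1$, depth $2T$ and cost $3/T$.
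\end{lemma}

\begin{proof}
We may assume that $d\ne0$, and that $J$ and its complement are nonempty. Choose coordinates so that $d=(2h,0,\dots,0)$ with $h>0$, and so that the first coordinate $t$ satisfies $t\le-h$ on $J$ and $t\ge h$ off $J$. Write $t=\pm(h+\rho)$ with $\rho\ge0$. Up to a translation, the task is to replace $t$ by $\pm\rho$.

In the plane, let $o=(h,0)$ and $\omega_l=(\cos l\phi,\sin l\phi)$, where $\phi=\pi/(2T)$. Then $(t,0)=\pm(o+\rho\,\omega_0)$. For $1\le l\le T$, the strip between the lines $\pm o+\R\omega_l$ is
\[
\{z:\ |\ip{z}{\omega_l^\perp}|\le h\sin l\phi\},\qquad \omega_l^\perp=(\sin l\phi,-\cos l\phi).
\]
We have $\ip{o+\rho\,\omega_{l-1}}{\omega_l^\perp}=h\sin l\phi+\rho\sin\phi$. Hence the projection onto this strip sends $\pm(o+\rho\,\omega_{l-1})$ to $\pm(o+\rho\cos\phi\;\omega_l)$, for every $\rho\ge0$. It is composed of two projections onto half-planes. On a finite set, each of these is a ReLU layer of width two, conjugated by a rigid motion. After all $T$ strips, the second coordinate is $\pm\rho\cos^T\phi$. Dividing by $\cos^T\phi$ costs $-T\log\cos\phi\le T\phi^2\le3/T$.
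\end{proof}

\subsection{Fields confined to a bounded range of scales}

From now on, $N\ge\max\{n,w\}$, where $w$ is the dimension of the configuration at hand. The letter $C$ denotes absolute constants that may change between occurrences, and $a\lesssim b$ means $a\le N^Cb$. It is essential that the costs in the next two lemmas do not depend on $D$ or $P$.

\begin{lemma}\label{lm-group}
Let $p$ be a configuration of distinct points in $\R^w$, let $0<\eta\le1$, and let $D\ge1$. Let $I$ be a nonempty index set with $|p_{ij}|\le4nD$ for $i,j\in I$, and $|p_{ij}|\ge D$ for $i\in I$, $j\notin I$. Suppose that for all $i,j\in I$,
\[
|v_i|\le\eta D,\qquad v_{ij}=0\ \text{ if }|p_{ij}|\le1,\qquad \ip{v_{ij}}{p_{ij}}\le\eta|p_{ij}|^2 .
\]
Then for $0<\tau\le(ND)^{-C}$, there is a move $p\to p+\tau v\one_I$ of width $4w+5$, depth $(ND/(\eta\tau))^C$, and cost $\lesssim\eta\tau$.
\end{lemma}

\begin{proof}
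Translate so that $|p_i|\le4nD$ on $I$.

\emph{Step 1: Cells.} Take a cubic grid of mesh $g=1/(8D\sqrt w)$. In each coordinate, the $n$ values modulo $g$ leave an empty arc of length at least $g/n$. We can therefore shift the grid so that every point is at distance at least $g/(2n)$ from all grid hyperplanes. The grid partitions $I$ into \emph{cells}, and points in different cells are at least $g/n$ apart. For $i\in I$, let $b_i$ be the center of the cube containing $p_i$. Then
\[
|p_i-b_i|\le\rho:=\tfrac12g\sqrt w=1/(16D),
\]
so $v$ is constant on cells. Put $v'=(v-4\eta b)\one_I$. This field is constant on cells, and $|v'_i|\le H:=21n\eta D$.

We claim that for $i,j\in I$ in different cells,
\begin{equation}\label{eq-margin}
\gamma(i,j):=\big\langle v'_i-v'_j,\ p_j-\tfrac12(b_i+b_j)\big\rangle\ \ge\ \mu:=2\eta g^2/n .
\end{equation}
The term $-4\eta b$ contributes $2\eta(|p_j-b_i|^2-|p_j-b_j|^2)$ to $\gamma(i,j)$. By the choice of the grid, each coordinate contributes a nonnegative amount to the bracket, and some coordinate contributes at least $g^2/n$. This proves \eqref{eq-margin} when $|p_{ij}|\le1$, because then $v_{ij}=0$. When $|p_{ij}|>1$, the same term is at least $2\eta(|p_{ij}|^2-2\rho|p_{ij}|)\ge\eta|p_{ij}|^2$, while $v$ contributes at least
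\[
-\tfrac12\ip{v_{ij}}{p_{ij}}-2\eta D\rho\ge-\tfrac12\eta|p_{ij}|^2-\tfrac18\eta .
\]
The sum is at least $3\eta/8\ge\mu$.

\emph{Step 2: Auxiliary coordinates.} For $j\notin I$, let $\delta_j=\min_{i\in I}|p_{ij}|\ge D$. Define
\[
h_i=-\ip{v_i'}{p_i-b_i}\quad(i\in I),\qquad h_j=8nH\delta_j\quad(j\notin I).
\]
The difference quotients of $h$ are at most $H$ within a cell, at most $2H\rho n/g=Hn\sqrt w$ between cells, and at most $9nH$ for all other pairs. With $s=\sqrt{HD/\tau}$, it follows that $\Lip_p(h/s)^2\lesssim H\tau/D\lesssim\eta\tau$.

Regard $\C^{w+1}$ as a real Euclidean space. Put $F_j=0$ for $j\notin I$, and
\[
F_i=\big(b_i,\ip{v_i'}{b_i}\big)+\tfrac{\mathrm i}2\,(v_i',1)\qquad(i\in I).
\]
For $i,j\in I$, we have $\ip{\mathrm iF_i}{F_j}=\frac12\ip{v_i'+v_j'}{b_i-b_j}$, and hence
\begin{equation}\label{eq-identity}
\ip{v_i'}{p_j-p_i}+h_j-h_i+\ip{\mathrm iF_i}{F_j}=\gamma(i,j).
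\end{equation}
The field $F$ is constant on cells, and $|F_i|\le\Phi:=(ND)^C$. With $\kappa=\sqrt{\eta\tau}\,g/(2n\Phi)$, we get $\Lip_p(\kappa F)^2\le\eta\tau$. Lemma \ref{lm-small}(b) now provides a move $p\to(p,h/s,\kappa F)$ of width $4w+5$ and cost $\lesssim\eta\tau$.

\emph{Step 3: The motion.} Let $V=H+s+2\Phi/\kappa$, $T=\lceil6V^2/\mu\rceil$ and $\delta=\tau/T$. Then $\delta\le\kappa^2$, so there is $\phi\in(0,\pi/2]$ with $\kappa^2\sin\phi=\delta$. For $0\le l\le T$, put
\[
X_i^l=\big(p_i+l\delta v_i',\ \ h_i/s+l\delta s\one_I(i),\ \ \kappa e^{\mathrm il\phi}F_i\big).
\]
Fix $l<T$, and let $d_i=X_i^{l+1}-X_i^l$. The field $d$ is constant on cells, vanishes off $I$, and satisfies $|d_i|\le\delta V$. For $i\in I$ and any $j$,
\begin{align*}
\ip{d_i}{X_j^l-X_i^l}
={}&\delta\Big[\ip{v_i'}{p_j-p_i}+h_j-h_i+\ip{\mathrm iF_i}{F_j}-l\delta s^2\one_{I^c}(j)\Big]\\
&+l\delta^2\ip{v_i'}{v_j'-v_i'}-\kappa^2(1-\cos\phi)\ip{F_i}{F_j-F_i}.
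\end{align*}
If $j\in I$ lies in another cell, the square bracket is at least $\mu$, by \eqref{eq-margin} and \eqref{eq-identity}. If $j\notin I$, then $|p_{ij}|\le5n\delta_j$, $|h_i|\le H\delta_j$ and $l\delta s^2\le H\delta_j$. The bracket is then at least $(3n-2)H\delta_j\ge\mu$.

The second line is at least $-2\delta\tau H^2-\delta^2V^2$, because $1-\cos\phi\le\sin^2\phi$. The bound on $\tau$ ensures that $4\tau H^2\le\mu$, and we have $6\delta V^2\le\mu$. Thus, whenever $j$ is outside the cell of $i$,
\[
\ip{d_i}{X_j^l-X_i^l}\ge\tfrac12\delta\mu-\delta^2V^2\ge2\delta^2V^2\ge|d_i|^2+|d_i||d_j| .
\]
We can therefore pass from $X^l$ to $X^{l+1}$ by translating one cell at a time. The hypothesis of Lemma \ref{lm-shift} holds whether or not the point $j$ has already been moved. There are at most $nT$ translations in total, and we perform each at cost $\eta\tau/(nT)$. This takes depth $O((nT)^2/(\eta\tau))\le(ND/(\eta\tau))^C$.

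\emph{Step 4: Correction.} Discarding the auxiliary coordinates of $X^T$ leaves $q=p+\tau v'$. It remains to add $4\eta\tau b\one_I$. We have $\tau\Lip_p(v')\le2\tau Hn/g\le1/2$, and $\Lip_p(b\one_I)\le\max\{1+n\sqrt w,5n\}$. Hence $\Lip_q(4\eta\tau b\one_I)\lesssim\eta\tau$, and this constant is at most $n^{-3}$ by the bound on $\tau$. Lemma \ref{lm-small}(a) completes the move.
\end{proof}

We call a field $v$ an \emph{$(\eta,P)$-band} for $p$ if there is $r>0$ such that for all $i,j$,
\[
|v_i|\le Pr,\qquad v_{ij}=0\ \text{ if }|p_{ij}|\le r,\qquad\ip{v_{ij}}{p_{ij}}\le\eta|p_{ij}|^2 .
\]

\begin{lemma}\label{lm-bands}
Let $p$ be a configuration of distinct points in $\R^w$, let $0<\eta\le1/2$, and let $P\ge1$. Let $v$ be a sum of at most $N$ fields, each of which is an $(\eta,P)$-band for $p$ with its own scale $r$. Then for $0<\tau\le(\eta/(NP))^C$, there is a move $p\to p+\tau v$ of width $4w+5$, depth $\tau^{-C}$, and cost $\lesssim\eta\tau$.
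\end{lemma}

\begin{proof}
For each band $v'$ in the sum, with scale $r$, join $i$ and $j$ when $|p_{ij}|\le Pr/\eta$. Split $v'$ into the fields $v'\one_I$, where $I$ runs over the connected components. This gives at most $N^2$ fields, each with $\Lip_p\le2P$. We add them, multiplied by $\tau$, one after another.

Every intermediate configuration $q$ satisfies
\[
|q_{ij}-p_{ij}|\le2N^2P\tau|p_{ij}|\le\frac\eta{8P}|p_{ij}| .
\]
Therefore $\frac12|p_{ij}|\le|q_{ij}|\le2|p_{ij}|$, and $\ip{v'_{ij}}{q_{ij}}\le\frac54\eta|p_{ij}|^2\le2\eta|q_{ij}|^2$. After a dilation that makes $r=2$, Lemma \ref{lm-group} applies to $q$, $v'$ and $I$, with $D=P/\eta$ and with $2\eta$ in place of $\eta$.
\end{proof}

\subsection{Decomposition of a contraction into bands}

Let $m=\lceil C_0\eps^{-2}\log n\rceil$, where $C_0$ is a sufficiently large absolute constant.

\begin{proposition}\label{prop-core}
Let $u,y$ be configurations in $\R^m$, with the $u_i$ distinct and $|y_{ij}|\le|u_{ij}|$ for all $i,j$. Then there is a move $u\to y$ of width $Cm$, depth $(n/\eps)^C$ and cost $2\eps$.
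\end{proposition}

\begin{proof}
Let $N=10nm$, so that $1/\eps\le N\le(n/\eps)^C$. Let $\Gamma=N^{C_1}$, with an absolute constant $C_1$ to be fixed at the end. The constants implicit in $\lesssim$ will not depend on $C_1$. For a pair $i\ne j$, we write
\[
d=|u_{ij}|,\qquad S=|u_{ij}|^2-|y_{ij}|^2\ge0 .
\]
A quantity attached to the pair is \emph{negligible} if its modulus is $\lesssim d^2/\Gamma$.

\emph{Step 1: Truncation by scale.} For a scalar field $f$, call the intervals between consecutive values its \emph{gaps}. For an interval $E\subset(0,\infty)$, let $f^E_i$ be the total length of those gaps below $f_i$ whose length belongs to $E$. We apply this to each coordinate of $f\in\{u,y\}$, and write $f^{\le R}$ when $E=(0,R]$. The operation is additive in $E$, and $f^{(0,\infty)}$ is a translate of $f$. Each coordinate of $f^E_{ij}$ lies between zero and the corresponding coordinate of $f_{ij}$. Moreover, every gap between the $i$-th and $j$-th values of a coordinate has length at most $d$. Hence
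\begin{equation}\label{eq-trunc}
\begin{gathered}
|f^E_{ij}|\le|f_{ij}|,\qquad 0\le\ip{f^E_{ij}}{f_{ij}}\le|f_{ij}|^2,\\
|f^E_i|\le n\sqrt m\,\sup E,\qquad f_{ij}^E=0\ \text{ if }E\subset(d,\infty).
\end{gathered}
\end{equation}

We cut at the scales $R_\nu=\Gamma^{10\nu}$, $\nu\in\mathbb Z$. With $R=R_\nu$, put
\[
U^\nu=\tfrac12\big(u^{\le R/\Gamma}+u^{\le R\Gamma}\big),\qquad
\Theta^\nu=\ip{U^\nu_{ij}}{u_{ij}},\qquad
S^\nu=\ip{u_{ij}^{\le R}}{u_{ij}}-\ip{y_{ij}^{\le R}}{y_{ij}} .
\]
By \eqref{eq-trunc}, we have $0\le\Theta^\nu\le d^2$. Up to negligible errors,
\begin{equation}\label{eq-Theta}
\Theta^\nu=\begin{cases}d^2&\text{if }d\le R/\Gamma,\\ d^2/2&\text{if }R/n<d\le R\Gamma,\\ 0&\text{if }d>R\Gamma^2.\end{cases}
\end{equation}

\emph{Step 2: A sketch of the defect at one cut.} The number $S^\nu$ need not lie between $0$ and $S$, and we now construct a correction for it. Fix $R=R_\nu$. Join $i$ and $j$ when $d\le R/n$, and call the connected components \emph{clusters}. Within a cluster we have $d\le R$, and therefore $S^\nu=S$. Between clusters we have $d>R/n$. Define fields in $\R^{2m}$ by
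\[
\varphi=\big(u^{(R/\Gamma,R]},-y^{(R/\Gamma,R]}\big),\qquad
\psi=\big(u^{(R/\Gamma,R\Gamma]},y^{(R/\Gamma,R\Gamma]}\big).
\]
Then $|\varphi_{ij}||\psi_{ij}|\le2d^2$. If $d>R\Gamma$, then $|\varphi_{ij}|\lesssim d/\Gamma$, and this product is negligible.

Between clusters, $S^\nu-\ip{\varphi_{ij}}{\psi_{ij}}$ is negligible. Indeed, the omitted gaps of length at most $R/\Gamma$ change each factor by $\lesssim R/\Gamma\lesssim d/\Gamma$. The omitted gaps longer than $R\Gamma$ affect only the second factor, and only when $d>R\Gamma$, in which case the first factor is $\lesssim d/\Gamma$.

For $1\le s\le m$, choose independently a uniform vector $\omega_s\in\{\pm1\}^{2m}$ and a uniform sign for each cluster. Let $\xi_i^s$ be the sign of the cluster of $i$. Set $\varphi^s_i=\ip{\omega_s}{\varphi_i}$, $\psi_i^s=\ip{\omega_s}{\psi_i}$, and
\[
G^\nu(i,j)=\frac1m\sum_{s=1}^m(1-\xi^s_i\xi^s_j)(\varphi^s_i-\varphi^s_j)(\psi^s_i-\psi^s_j).
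\]
This vanishes within clusters, and has mean $\ip{\varphi_{ij}}{\psi_{ij}}$ between clusters. By Bernstein's inequality and a union bound, we can fix the signs so that all pairs deviate from their mean by at most $\frac\eps4|\varphi_{ij}||\psi_{ij}|$. We do this separately for each $\nu$. Up to negligible errors, we obtain
\begin{equation}\label{eq-defect}
\begin{aligned}
S^\nu-G^\nu&=S&&\text{within clusters},\\
|S^\nu-G^\nu|&\le\tfrac12\eps d^2&&\text{between clusters, if }d\le R\Gamma,\\
S^\nu-G^\nu&=0&&\text{if }d>R\Gamma.
\end{aligned}
\end{equation}

We can factor $G^\nu(i,j)=\ip{\alpha^\nu_i}{\beta^\nu_j}$, using the vectors in $\R^{8m}$ given by
\begin{align*}
\alpha_i^\nu&=m^{-1/2}\big((1,\xi_i^s)\otimes(\varphi_i^s\psi_i^s/R,\ R,\ \varphi_i^s,\ \psi_i^s)\big)_{s=1}^m,\\
\beta_j^\nu&=m^{-1/2}\big((1,-\xi_j^s)\otimes(R,\ \varphi_j^s\psi_j^s/R,\ -\psi_j^s,\ -\varphi_j^s)\big)_{s=1}^m .
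\end{align*}
If no gap has its length in $(R/\Gamma,R]$, then $G^\nu=0$, and we set $\alpha^\nu=\beta^\nu=0$ instead. Since $G^\nu$ is symmetric with zero diagonal,
\begin{equation}\label{eq-factor}
\ip{\alpha^\nu_{ij}}{\beta^\nu_{ij}}=-2G^\nu(i,j).
\end{equation}
We have $|\alpha_i^\nu|,|\beta_i^\nu|\lesssim\Gamma R$. Thus, for $C_1$ large,
\begin{equation}\label{eq-ab}
|\alpha_i^\nu|,|\beta_i^\nu|\le\Gamma^2R_\nu,\qquad\alpha^\nu_{ij}=\beta^\nu_{ij}=0\ \text{ if }d\le R_\nu/\Gamma .
\end{equation}

\emph{Step 3: All cuts share the same coordinates.} Let $\beta=\sum_\nu\beta^\nu$, which is a finite sum. By \eqref{eq-ab}, only scales $R_\nu<\Gamma d$ contribute to $\beta_{ij}$, so $\Lip_u(\beta)\le4\Gamma^3$. For $\nu'\ne\nu$, the product $|\alpha_{ij}^\nu||\beta_{ij}^{\nu'}|$ vanishes unless $\max\{R_\nu,R_{\nu'}\}<\Gamma d$. In that case it is at most
\[
4\Gamma^4R_\nu R_{\nu'}\le4\Gamma^{6-10|\nu-\nu'|}d^2 .
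\]
Summing over $\nu'$ and using \eqref{eq-factor}, we find that $\ip{\alpha_{ij}^\nu}{\beta_{ij}}+2G^\nu(i,j)$ is negligible.

\emph{Step 4: The path and its bands.} Let $\kappa=\Gamma^{-4}$. For $0\le t\le1$, define a configuration in $\R^{10m}$ by
\[
X(t)=\big(a(t)\,u,\ t\,y,\ \kappa\beta\big),\qquad a(t)=\sqrt{1-t^2+\eps(3-2t)} .
\]
The function $a$ is concave, $a\ge\sqrt\eps$, and $a\dot a=-(t+\eps)$. In particular, $|X_{ij}|\ge\sqrt\eps\,d$. Fix $t$, and put
\[
V^\nu=\Big(-\frac{t\,u^{\le R_\nu}+\eps\,U^\nu}{a(t)},\ \ y^{\le R_\nu},\ \ -\frac t{2\kappa}\alpha^\nu\Big),\qquad v^\nu=V^{\nu+1}-V^\nu .
\]
For very negative $\nu$ we have $V^\nu=0$, and for large $\nu$ the field $V^\nu$ is a translate of $\dot X(t)$. Moreover, $v^\nu=0$ unless one of the at most $2nm$ gaps has its length in $(R_\nu/\Gamma,R_{\nu+1}\Gamma]$. Up to a translation, $\dot X(t)$ is therefore a sum of at most $4nm\le N$ of the fields $v^\nu$.

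We show that these are bands for $X(t)$. By Step 3, up to a negligible error,
\[
\Delta^\nu:=-\ip{V^\nu_{ij}}{X_{ij}}=t\,(S^\nu-G^\nu)+\eps\,\Theta^\nu .
\]
Let $\Delta=tS+\eps d^2$. We apply \eqref{eq-Theta} in the three cases of \eqref{eq-defect}. Up to negligible errors, $\Delta^\nu$ lies in $[tS,\Delta]$ in the first case, and in $[0,\eps d^2]$ in the other two. Consequently, again up to negligible errors,
\[
0\le\Delta^\nu\le\Delta,\qquad\Delta^\nu=\Delta\ \text{ if }d\le R_\nu/\Gamma,\qquad\Delta^\nu=0\ \text{ if }d>R_\nu\Gamma^2 .
\]
Every pair satisfies $d\le R_{\nu+1}/\Gamma$ or $d>R_\nu\Gamma^2$. In both cases, $\Delta^\nu\le\Delta^{\nu+1}$ up to a negligible error. Since $d^2\le N|X_{ij}|^2$, we conclude that
\[
\ip{v_{ij}^\nu}{X_{ij}}=\Delta^\nu-\Delta^{\nu+1}\le\eta|X_{ij}|^2,\qquad\eta=N^{C_2}/\Gamma,
\]
with an absolute constant $C_2$ that does not depend on $C_1$.

Now let $r=\sqrt\eps\,R_\nu/\Gamma$. If $|X_{ij}|\le r$, then $d\le R_\nu/\Gamma$, so $v_{ij}^\nu=0$ by \eqref{eq-trunc} and \eqref{eq-ab}. For $C_1$ large, the same estimates give $|v^\nu_i|\le2\Gamma^6R_{\nu+1}\le\Gamma^{18}r$. Thus $v^\nu$ is an $(\eta,\Gamma^{18})$-band.

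\emph{Step 5: Following the path.} By Lemma \ref{lm-small}(b), there is a move $u\to(u,\kappa\beta)$ of cost $\lesssim\kappa^2\Gamma^6=\Gamma^{-2}$. A linear map of norm $a(0)\le e^{3\eps/2}$ then produces $X(0)$.

Let $\tau$ be the largest reciprocal of an integer that Lemma \ref{lm-bands} allows for $P=\Gamma^{18}$. That lemma gives moves $X(t)\to X(t)+\tau\dot X(t)$ of cost $\lesssim\eta\tau$. By concavity, $0<a(t+\tau)\le a(t)+\tau\dot a(t)$, so a linear contraction takes the result to $X(t+\tau)$. After $1/\tau$ steps we reach $X(1)$, and we project onto its component $y$.

The total cost is at most $\frac32\eps+N^C/\Gamma$, where $C$ does not depend on $C_1$. We fix $C_1$ so large that this is at most $2\eps$, and that $\eta\le1/2$. Then $1/\tau$, and hence the depth, is bounded by a fixed power of $N$. The width is at most $40m+5$.
\end{proof}

\subsection{Conclusion of the proof}

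We may assume that the $u_i$ are distinct, since equal inputs have equal labels, and a single point is fitted by a constant. Passing to affine spans, we may also assume that $k,Q\le n$. Append zero coordinates so that the two dimensions become $Bm$ and $B'm$, with integers $1\le B,B'\le n$ chosen as small as possible.

Rotate both spaces at random, and split $u=(u^1,\dots,u^B)$ and $y=(y^1,\dots,y^{B'})$ into blocks of dimension $m$. By the random projection bound and a union bound over at most $n^3$ events, the rotations can be chosen so that
\[
\sqrt B\,|u_{ij}^b|\ge e^{-\eps}|u_{ij}|,\qquad\sqrt{B'}\,|y^{b'}_{ij}|\le e^\eps|y_{ij}|
\]
for all indices. Then $|y_{ij}^{b'}|/\sqrt B\le e^{2\eps}|u^b_{ij}|/\sqrt{B'}$. Writing $\hat u=e^{4\eps}u$, we obtain from Proposition \ref{prop-core} moves of cost zero
\begin{equation}\label{eq-block}
\hat u^b/\sqrt{B'}\ \to\ y^{b'}/\sqrt B\qquad\text{for all }b,b'.
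\end{equation}

We pass from $\hat u$ to $y$ in $BB'$ steps. The intermediate configurations consist of blocks $\sqrt{\lambda_b}\,\hat u^b$ and $\sqrt{\lambda'_{b'}}\,y^{b'}$, where blocks with coefficient zero are omitted. Initially, all $\lambda_b=1$ and all $\lambda'_{b'}=0$. In step $s$, let $b=\lceil s/B'\rceil$ and $b'=\lceil s/B\rceil$. We split off $\hat u^b/\sqrt{B'}$, apply \eqref{eq-block}, and merge the result into the block $b'$. This lowers $\lambda_b$ by $1/B'$ and raises $\lambda'_{b'}$ by $1/B$. Splitting and merging cost nothing, because $\sqrt{\lambda+\lambda'}\,z\mapsto(\sqrt\lambda\,z,\sqrt{\lambda'}\,z)$ is a linear isometry.

After $s$ steps, the number of blocks present is at most
\[
B-\lfloor s/B'\rfloor+\lceil s/B\rceil\le\max\{B,B'\}+2 .
\]
We have thus constructed a move $u\to y$ of width $\max\{k,Q\}+Cm$, depth $(n/\eps)^C$ and cost $4\eps$. Replacing $\eps$ by $\eps/8$, and using $e^{\eps/2}\le1+\eps$, proves the theorem. \qed

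\section{Proof of Theorem \ref{thm-main}}

\emph{Case (a).} Identify the range of $A$ isometrically with $\R^k$, where $k=\rank A$, and apply Theorem \ref{thm-int} to $u_i=Ax_i$. We may assume that the resulting network has a hidden layer. Normalize it so that its first weight $W$ has norm at most $1+\eps$, and all other weights have norm at most one. Setting $W_1^*=WA$ gives zero loss and \eqref{eq-norms}.

To reach the prescribed depth, insert identity layers after the last hidden layer. They change nothing, because the activations there are nonnegative. To reach the prescribed widths, add neurons with zero weights and biases. Both operations preserve \eqref{eq-norms} and the function $f_{\theta_*}$ on all of $\R^{M_0}$.

Since $\Lip(g_{\theta_*})\le1$, we obtain as in \cite{BCCEM} that for every $(\tilde x,\tilde y)$ and every $i$,
\[
|f_{\theta_*}(\tilde x)-\tilde y|\le|f_{\theta_*}(\tilde x)-f_{\theta_*}(x_i)|+|y_i-\tilde y|\le|W_1^*(\tilde x-x_i)|+|\tilde y-y_i| .
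\]
Minimizing over $i$, squaring and averaging yields \eqref{eq-main}.

\emph{Case (b).} Replacing $A$ by $(A^TA)^{1/2}$, we may assume that $A$ is square. Let $\eps'=\eps/8$ and $w=\lceil C\eps'^{-2}\log n\rceil$, where $C$ is large and at least the constant from case (a). If $c$ is small, the hypothesis gives $w\le\eps'(M_0-Q)$. Then $k=M_0-w$ satisfies
\[
k\ge\max\{Q,\ w,\ (1-\eps')M_0\}.
\]
By the random projection bound, some orthogonal projection $\Pi$ of rank $k$ satisfies $|\Pi A(x_i-x_j)|\ge e^{-2\eps'}|A(x_i-x_j)|$ for all $i,j$. Hence $A'=e^{2\eps'}\Pi A$ is admissible, and $\max\{\rank A',Q\}+w\le M_0$. We apply case (a) to $A'$ and $\eps'$. Since $(1+\eps')|A'\xi|\le(1+\eps)|A\xi|$, the claim follows after enlarging the exponent in the depth condition. \qed

\section{Proof of Proposition \ref{prop-lower}}

(i) Label $(0,0)$ and $(1,1)$ by $0$, and label $(1,0)$ and $(0,1)$ by $1$. Consider one of the two pairs of inputs with difference $h_0=(1,0)$. Let $h_\ell$ be the difference of their images in layer $\ell$, and put $r_\ell=h_\ell-W_\ell h_{\ell-1}$ for $1\le\ell\le L$. Each coordinate of $h_\ell$ lies between zero and the corresponding coordinate of $W_\ell h_{\ell-1}$. Therefore $|h_\ell|^2+|r_\ell|^2\le|W_\ell h_{\ell-1}|^2$. Since $|h_L|\ge1$, summation gives $\sum_\ell|r_\ell|^2\le(1+\eps)^2-1\le3\eps$.

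Let $z=W_{L+1}\cdots W_1h_0$. Then
\[
|h_{L+1}-z|=\Big|\sum_{\ell=1}^LW_{L+1}\cdots W_{\ell+1}r_\ell\Big|\le\sqrt{3\eps L}.
\]
The number $z$ is the same for both pairs, whereas $h_{L+1}$ equals $1$ for one pair and $-1$ for the other. Hence $3\eps L\ge1$.

(ii) Fix distinct inputs. The label vectors for which $\mathrm{Id}$ is admissible contain a neighborhood of zero in $\R^{nQ}$. The map $\theta\mapsto(f_\theta(x_i))_i$ is locally Lipschitz, so its image has measure zero if $K<nQ$.

(iii) Label the origin by $0$, and label all coordinate vectors of $\R^{M_0}$ by the same unit vector. Every column of $W_1$ must then have norm at least one. Hence
\[
M_0\le\operatorname{tr}(W_1W_1^T)\le M_1(1+\eps)^2 .
\]
The second claim holds because the range of $f_\theta$ lies in an affine space of dimension at most $M_L$.

(iv) Label the origin by $1$. Label by $0$ the points of a $1/\kappa$-net of the unit sphere with at most $(1+2\kappa)^{M_0}$ elements. Given a zero loss network, pad all hidden layers to width $M_0$. Perturb the weights so that $W_1,\dots,W_L$ are invertible and $W_{L+1}\ne0$, and replace $\sigma(t)$ by $\max\{t,\delta t\}$ with a small $\delta>0$. The perturbed network is a homeomorphism of $\R^{M_0}$ followed by a nonconstant affine function. It is an open map, so its maximum over the unit ball is attained on the sphere.

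Letting the perturbation tend to zero, we find a unit vector $x$ with $f_\theta(x)\ge f_\theta(0)=1$. Since $f_\theta$ vanishes at a point within distance $1/\kappa$ of $x$, we get $\Lip(f_\theta)\ge\kappa$. \qed

\end{document}
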